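# Limits on Improving the Error Floor of Dual Subgradient Methods With Discrete Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—When queue occupancies serve as scaled Lagrange multipliers, the dual subgradient method trades optimality against queue length. Take $m$ queues, finitely many actions with bounded service and linear cost in $[0,1]$, and Slater margin $\upsilon$. The method then has error floor $O(1/(\upsilon D))$ at a mean length of $D\ge 4/\upsilon$ per queue. We determine, up to absolute constants and in the worst case over action sets, when any scheduler can do better. With constant arrivals the order $1/(\upsilon D)$ is optimal for $D\le c\sqrt m$, and beyond this it can be improved by a factor $\exp(-cD^2/m)$. With adversarial arrivals that satisfy the Slater condition in every slot, it is optimal among deterministic causal schedulers up to $D=cm$, although the floor is zero once $D\ge 2(m+1)$. The main step is a fixed set of 0/1 actions on which the rounding error can be forced to grow as fast as a random walk for order $m^2$ slots.**

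***Index Terms*—subgradient methods, max-weight scheduling, discrete actions, lower bounds.**

## I. Introduction

In this paper we ask whether the error floor of the dual subgradient method can be lowered without making the queues longer. Valls and Leith [1, Theorem 1] bound this floor by $\alpha m(\bar g^2+\sigma_0\bar g)$. Here $\alpha$ is the step size, $m$ is the number of constraints, $\bar g$ bounds the constraint functions and $\alpha\sigma_0$ bounds the error in the multipliers. In their scheduling application the approximate multipliers are queue occupancies scaled by $\alpha$, so a small floor is paid for with queues of order $1/\alpha$.

Their arrivals have bounded burstiness and their action set is fixed. A scheduler allowed fractional actions could therefore attain the optimal cost with almost empty queues. Any unavoidable tradeoff must come from the discreteness of the actions.

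We show that discreteness alone forces the full tradeoff when there are many queues. Let costs be linear with values in $[0,1]$, let $\upsilon$ be the Slater margin, and let $D\ge4/\upsilon$ be the permitted mean length per queue. The best floor, in the worst case over action sets, is as follows.

| Arrivals | Floor is $\Theta(1/(\upsilon D))$ for | For longer queues |
|---|---|---|
| Constant (Theorem 1) | $D\le c\sqrt m$ | $O\big(e^{-cD^2/m}/(\upsilon D)\big)$ |
| Time-varying (Theorem 2) | $D\le cm$ | zero if $D\ge2(m+1)$ |

The subgradient method attains the order $1/(\upsilon D)$. In the ranges of the middle column, no choice of approximate multipliers, step sizes or rounding rule improves on its guarantee by more than a constant factor.

Our main result is the lower bound in the second row. It concerns deterministic causal schedulers, and also randomised ones when the arrivals may react to past actions. The constants are very small and we have not tried to optimise them.

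### A. Related Work

The upper bound $O(1/(\upsilon D))$ is standard [2]–[4]. Lower bounds on such tradeoffs usually rely on random arrivals or channels, as in the square-root law of Berry and Gallager [5]. For a fixed polyhedral problem, Huang and Neely [6] obtain queues that are polylogarithmic in the inverse of the floor. Our results limit how early an improvement of this kind can begin when $m$ is large. Dimension-dependent lower bounds on peak queues in stochastic networks are given in [7].

Carathéodory's theorem lets a causal scheduler follow a fluid schedule with bounded error. Results of this kind are due to Rosenblum *et al.* [8] and Shah, Walton and Zhong [9], and the zero floor in Theorem 2 is their idea. Our example for constant arrivals adapts the random matrix lower bounds of [10], [11].

When the actions are the unit vectors, the best causal rounding error is logarithmic in the dimension [12]. Larger errors are known in games where the adversary changes the available actions in each round [13]–[15]. In the variable-processor cup game with $n$ cups, for example, the backlog grows like $t^{1/3}$, up to logarithms, until it reaches order $n$ [15]. A sharp error floor requires growth at rate $t^{1/2}$, which we obtain with an action set that never changes.

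We borrow from Bárány [14] the idea of studying the convex hull of the reachable errors. Support functions are also used to bound forcing times in [16]. The calculation in Lemma 5 follows the classical way of counting the facets of a random polytope [17].

### B. Notation

Bold type denotes vectors and matrices, and $x^{(j)}$ is entry $j$ of $\mathbf x$. The order $\succeq$ and the positive part $[\cdot]^+$ act entrywise, and $\mathbf 1$ is the all-ones vector. We write $c$ for a sufficiently small positive absolute constant.

## II. Preliminaries

### A. Problem Setup

An *action set* is a finite set $X\subset[0,2]^m\times[0,1]$, and $C:=\operatorname{conv}X$. For $\mathbf z\in C$, the first $m$ entries form the service vector $\mathbf{Az}$ and the last entry is the cost $f(\mathbf z)$. Given an arrival vector $\mathbf b\in[0,1]^m$, let $f^\star(\mathbf b)$ be the value of

$$\underset{\mathbf z\in C}{\text{minimise}}\ \ f(\mathbf z)\qquad\text{subject to}\ \ \mathbf b-\mathbf{Az}\preceq\mathbf 0 .$$

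Fix $\upsilon\in(0,1]$. All arrival sequences $\mathbf b_1,\dots,\mathbf b_T$ satisfy the following.

**Assumption 1** (Slater condition). *For each $k$ there is a point $\bar{\mathbf z}_k\in C$ with $\mathbf A\bar{\mathbf z}_k\succeq\mathbf b_k+\upsilon\mathbf 1$.*

A *scheduler* knows $X$ and $T$, and chooses $\mathbf x_k\in X$ as a function of $\mathbf b_1,\dots,\mathbf b_k$. The queues start at $\mathbf Q_1=\mathbf 0$ and obey $\mathbf Q_{k+1}=[\mathbf Q_k+\mathbf b_k-\mathbf{Ax}_k]^+$. The error and the mean queue length are

$$\mathrm{err}:=\frac1T\sum_{k=1}^T\big(f(\mathbf x_k)-f^\star(\mathbf b_k)\big),\qquad \bar Q:=\frac1{mT}\sum_{k=1}^T\|\mathbf Q_k\|_1 .$$

Both could be made zero if actions could be chosen from $C$. The best error floor is

$$E_{\rm var}(m,\upsilon,D):=\sup_X\ \limsup_{T\to\infty}\ \inf_{\text{schedulers}}\ \sup_{\mathbf b_1,\dots,\mathbf b_T}\mathrm{err}.$$

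Here $X$ ranges over action sets for which Assumption 1 can be met, and the infimum is over schedulers with $\bar Q\le D$ on every arrival sequence. We define $E_{\rm con}$ in the same way using only constant sequences. Clearly $E_{\rm con}\le E_{\rm var}$.

### B. Dual Subgradient Method

The Lagrangian is linear, so it is minimised at an action. With multipliers $\alpha\mathbf Q_k$, the dual subgradient method is

$$\mathbf x_k\in\arg\min_{\mathbf x\in X}\ f(\mathbf x)+\alpha\mathbf Q_k^\top(\mathbf b_k-\mathbf{Ax}).\tag{1}$$

We record its standard guarantee in our normalisation.

**Lemma 1.** *Update (1) gives $\mathrm{err}\le2\alpha m$ and $\bar Q\le(2+1/(\alpha m))/\upsilon$. Hence $E_{\rm var}\le4/(\upsilon D)$ whenever $D\ge4/\upsilon$.*

*Proof:* Since $\|\mathbf b_k-\mathbf{Ax}_k\|_2^2\le4m$, every $\mathbf z\in C$ satisfies

$$\tfrac\alpha2\big(\|\mathbf Q_{k+1}\|_2^2-\|\mathbf Q_k\|_2^2\big)+f(\mathbf x_k)\le f(\mathbf z)+\alpha\mathbf Q_k^\top(\mathbf b_k-\mathbf{Az})+2\alpha m .$$

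Sum over $k$, first with $\mathbf z$ optimal for $\mathbf b_k$ and then with $\mathbf z=\bar{\mathbf z}_k$. For the last claim take $\alpha m=1/(\upsilon D-2)$. ∎

### C. From Rounding Error to Error Floor

Call a set $U\subset\{0,1\}^n$ *$(L,R)$-hard* if an adversary can win the following game. In slots $k=1,\dots,L$ it announces $\mathbf p_k\in\operatorname{conv}U$ and then sees a reply $\mathbf u_k\in U$. It wins if

$$\max_{k\le L}\Big\|\sum_{i\le k}(\mathbf p_i-\mathbf u_i)\Big\|_1\ge R .$$

**Lemma 2.** *Let $n=\lfloor m/2\rfloor$. If $\{0,1\}^n$ has an $(L,2mD)$-hard subset, then $E_{\rm var}\ge D/(2\upsilon L)$. If the adversary can win by always announcing the same point, this bound also holds for $E_{\rm con}$.*

*Proof:* For each $\mathbf u\in U$, include a *free* action with service $(\mathbf u,\mathbf 1-\mathbf u)$ and cost 0, and a *boosted* action with service $(\mathbf u,\mathbf 1-\mathbf u)+\upsilon\mathbf 1$ and cost 1. If $m$ is odd, the spare queue has no arrivals and always receives service 1. The arrivals are $\mathbf b_k=(\mathbf p_k,\mathbf 1-\mathbf p_k)$, so Assumption 1 holds and $f^\star(\mathbf b_k)=0$.

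Let $T=JL$ and restart the adversary in each frame of $L$ slots. Let $\beta_j$ count the boosted actions in frame $j$, so that $\sum_j\beta_j=T\cdot\mathrm{err}$.

A queue is at least its arrivals minus its service since the start of the frame. When the adversary wins in frame $j$, the total backlog is therefore at least $2mD$, less $\upsilon m$ for each boost used so far in that frame. Total arrivals and total free service both equal $n$ in every slot. So a free action cannot reduce the total backlog, and a boosted action reduces it by at most $\upsilon m$.

Thus $\|\mathbf Q_k\|_1\ge2mD-\upsilon m(\beta_j+\beta_{j+1})$ throughout frame $j+1$. Summing over frames gives

$$\bar Q+2\upsilon L\cdot\mathrm{err}\ \ge\ 2D(1-1/J).\tag{2}$$

Now use $\bar Q\le D$ and let $J\to\infty$. ∎

Inequality (2) holds for every sequence of replies, which gives the extension to randomised schedulers. Rounding the cumulative arrivals down to whole packets changes each queue by at most 1. Up to this additive constant, (2) therefore also holds for packet arrivals of unit burstiness, as used in [1].

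To match Lemma 1 we need hard sets with $L=O(D^2)$, that is, with $R$ of order $n\sqrt L$.

## III. Constant Arrival Rates

With a constant input, error of this order can be forced for about $n$ slots.

**Lemma 3.** *If $n\ge300L$, then $\{0,1\}^n$ has an $(L,n\sqrt L/96)$-hard subset on which the adversary always announces the same point.*

*Proof:* Let $\mathbf H$ be an $n\times2L$ matrix of independent uniform signs. Let $U$ consist of the vectors $(\mathbf 1+\mathbf h)/2$ for the columns $\mathbf h$, and let $\mathbf p$ be their average over the $2L$ columns. If $L$ replies use column $i$ exactly $\nu^{(i)}$ times, the accumulated difference is $\frac12\mathbf{Ha}$, where $\mathbf a=\frac12\mathbf 1-\boldsymbol\nu$. Note that $\|\mathbf a\|_2^2\ge L/2$.

Each entry of $\mathbf{Ha}$ has second moment $\|\mathbf a\|_2^2$ and fourth moment at most $3\|\mathbf a\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt L/2$ with probability at least $1/12$. By Chernoff's bound, this happens for at least $n/24$ entries except with probability $e^{-n/96}$. There are at most $8^L$ choices of $\boldsymbol\nu$, and $8^Le^{-n/96}<1$. So some $\mathbf H$ works for all of them. ∎

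Over longer periods a scheduler can cancel its errors by cycling through the actions in an optimal mixture.

**Lemma 4.** *Let $K=2112$. For all $D\ge4/\upsilon$,*

$$E_{\rm con}\le\frac K{\upsilon D}\exp\Big(-\frac{D^2}{K^2m}\Big).\tag{3}$$

*Proof:* See Appendix A. ∎

Together these lemmas locate the point at which the subgradient guarantee stops being optimal.

**Theorem 1.** *If $4/\upsilon\le D\le c\sqrt m$, then*

$$\frac c{\upsilon D}\le E_{\rm con}\le\frac4{\upsilon D}.$$

*For every $D\ge4/\upsilon$ the bound (3) holds, so $E_{\rm con}=o(1/(\upsilon D))$ as $D/\sqrt m\to\infty$.*

*Proof:* Only the lower bound remains. Put $n=\lfloor m/2\rfloor\ge m/3$ and $L=(576\lceil D\rceil)^2$. For small $c$ we have $n\ge300L$. Also $n\sqrt L/96\ge2mD$, so Lemmas 3 and 2 apply. ∎

## IV. Time-Varying Arrival Rates

We now sustain the growth rate $n\sqrt L$ for about $n^2$ slots. The adversary moves among many faces of $\operatorname{conv}U$, chosen so that few actions lie close to any one of them.

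### A. Lifting the Cube

Give each $\mathbf u\in\{0,1\}^d$ a real height $w(\mathbf u)$. For a set $S$ of $d+1$ affinely independent cube vertices, let $\ell_S$ be the affine function that agrees with $w$ on $S$. Let $\mathbf y_S$ be its gradient, and put $r_S:=\ell_S-w$.

Call $S$ a *cell* if $r_S>0$ at all other cube vertices. Its volume is that of $\operatorname{conv}S$. A cell is *good* if

$$\|\mathbf y_S\|_\infty\le1\qquad\text{and}\qquad\sum_{\mathbf u\in\{0,1\}^d}e^{-2r_S(\mathbf u)}\le4(d+1).\tag{4}$$

One can view $\mathbf y_S$ as a vector of multipliers and $r_S$ as the associated reduced cost.

**Lemma 5.** *For $d\ge30$ there are heights in $[-2d,2d]$ for which the good cells have total volume at least $e^{-d}$.*

*Proof:* See Appendix B. ∎

### B. A Game on the Good Cells

Let $\kappa:=10^{11}$, let $\tau$ be a positive integer, and put $d:=\kappa\tau$. Fix heights as in Lemma 5, and let $\Gamma:=\frac1{d+1}\mathbb Z^d$. A *move* is a pair $(S,\mathbf p)$ with $S$ a good cell, $\mathbf p\in\operatorname{conv}S$ and $d\mathbf p\in\Gamma$.

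The game has $d$ phases. In phase $j$ the adversary makes a move $(S,\mathbf p)$ and the scheduler replies with $d$ cube vertices $\mathbf u_1,\dots,\mathbf u_d$. The errors in position and in height start from zero and evolve as

$$\boldsymbol\xi_j=\boldsymbol\xi_{j-1}+\sum_{i=1}^d(\mathbf p-\mathbf u_i),\qquad s_j=s_{j-1}+\sum_{i=1}^d\big(\ell_S(\mathbf p)-w(\mathbf u_i)\big).$$

Since $\ell_S$ is affine,

$$(s_j-\mathbf y_S^\top\boldsymbol\xi_j)-(s_{j-1}-\mathbf y_S^\top\boldsymbol\xi_{j-1})=\sum_{i=1}^d r_S(\mathbf u_i)\ge0 .\tag{5}$$

**Lemma 6.** *The adversary has a strategy which guarantees, for all replies, that*

$$s_d+\|\boldsymbol\xi_d\|_1+\frac1d\sum_{j=1}^d\|\boldsymbol\xi_j\|_1\ \ge\ \frac{d\tau}2 .\tag{6}$$

*Proof:* See Appendix C. ∎

The idea is that, by (5), the largest reachable value of $s-\mathbf y_S^\top\boldsymbol\xi$ never decreases. To keep it from growing, the scheduler must use replies of small reduced cost. By (4) there are too few of these to bring the error back into a small ball after every possible move.

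### C. Main Result

Writing the heights in unary turns the game into a hard set.

**Lemma 7.** *If $d=\kappa\tau$ and $n\ge17\kappa d$, then $\{0,1\}^n$ has a $\big(d^2,\ n\tau/(272\kappa)\big)$-hard subset.*

*Proof:* Extend each $\mathbf u\in\{0,1\}^d$ by $16\kappa d$ binary entries, of which exactly the first $\lfloor4\kappa(w(\mathbf u)+2d)\rfloor$ equal 1. Call the resulting set a *block*.

To play a move $(S,\mathbf p)$, write $\mathbf p$ as a convex combination of $S$ and announce the same combination of the extended vectors for $d$ slots. If the reply in a slot is the extension of $\mathbf u$, the differences in the added entries sum to at least $4\kappa(\ell_S(\mathbf p)-w(\mathbf u))-1$.

Let $\Delta_j$ be the $\ell_1$ norm of the accumulated difference in the block after phase $j$. Then $\Delta_j\ge\|\boldsymbol\xi_j\|_1$ for every $j$, and

$$\Delta_d\ge\|\boldsymbol\xi_d\|_1+[4\kappa s_d-d^2]^+\ge\|\boldsymbol\xi_d\|_1+s_d-\frac{d\tau}4 .$$

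By (6), the adversary can force $\Delta_d+\frac1d\sum_j\Delta_j\ge d\tau/4$.

Let $U$ be the product of $N=\lfloor n/(17\kappa d)\rfloor\ge n/(34\kappa d)$ blocks, padded with zeros. Run the strategy in all blocks simultaneously and add the $N$ inequalities. At the end of some phase the total $\ell_1$ difference is at least $Nd\tau/8\ge n\tau/(272\kappa)$. ∎

The order $n\sqrt L$ obtained here is the largest possible. A reply that maximises the inner product with the current difference increases its squared Euclidean norm by at most $n$ per slot.

**Theorem 2.** *If $4/\upsilon\le D\le cm$, then*

$$\frac c{\upsilon D}\le E_{\rm var}\le\frac4{\upsilon D}.$$

*If $D\ge2(m+1)$, then $E_{\rm var}=0$.*

*Proof:* The upper bound is Lemma 1. For the lower bound, put $n=\lfloor m/2\rfloor\ge m/3$, $\tau=1632\kappa\lceil D\rceil$ and $d=\kappa\tau$. For small $c$ we have $n\ge17\kappa d$. Also $n\tau/(272\kappa)\ge2mD$. Lemmas 7 and 2 give $E_{\rm var}\ge D/(2\upsilon d^2)\ge c/(\upsilon D)$.

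For the last claim we use the emulation argument of [8], [9]. Maintain a point $\mathbf v_k\in(m+1)C$, with $\mathbf v_1$ arbitrary, and let $\mathbf z_k$ be optimal for $\mathbf b_k$. By Carathéodory's theorem, $\mathbf v_k+\mathbf z_k\in(m+2)C$ is a nonnegative combination of at most $m+2$ actions with total weight $m+2$. Choose as $\mathbf x_k$ an action of weight at least 1, and set $\mathbf v_{k+1}=\mathbf v_k+\mathbf z_k-\mathbf x_k\in(m+1)C$.

By induction, $\mathbf Q_k\preceq\mathbf{Av}_k\preceq2(m+1)\mathbf 1$. Moreover, $\mathrm{err}=f(\mathbf v_1-\mathbf v_{T+1})/T\le(m+1)/T$. Hence $E_{\rm var}\le0$, and an action set with zero costs gives equality. ∎

The transition is abrupt. The floor is still of order $1/(\upsilon m)$ at $D=cm$, provided this is at least $4/\upsilon$, and a constant factor more buffer removes it entirely.

## V. Conclusions

In the worst case over finite action sets with linear costs, the tradeoff given by the dual subgradient method is optimal until queues reach order $\sqrt m$ for constant arrivals. For adversarial time-varying arrivals it is optimal among deterministic causal schedulers until they reach order $m$. Both thresholds are sharp up to constants. The action sets in Theorem 2 are exponentially large and come from a probabilistic argument. We do not know whether the same rate can be forced with structured action sets, such as the independent sets of an interference graph.

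## Appendix

### A. Proof of Lemma 4

Put $\rho=D/(K\sqrt m)$ and $\gamma=e^{-\rho^2}/(\rho\sqrt m)$, so that the right side of (3) is $\gamma/\upsilon$. If $\rho<1$ or $\gamma>\upsilon$, then (3) follows from Lemma 1. Assume otherwise.

*The schedule.* Mix an optimal point with a Slater point, giving the latter weight $\gamma/\upsilon$. This yields $\mathbf z\in C$ with $\mathbf{Az}\succeq\mathbf b+\gamma\mathbf 1$ and $f(\mathbf z)\le f^\star(\mathbf b)+\gamma/\upsilon$. Apply Carathéodory's theorem and split large weights to write $\mathbf z=\sum_{i=1}^na_i\hat{\mathbf x}_i$, a convex combination of actions with $0<a_i\le1/m$ and $n\le2m+2\le4m$.

Let $\omega_1,\dots,\omega_n$ be independent and uniform on $(0,1)$. Clock $i$ rings at the real times $(l+\omega_i)/a_i$, $l=0,1,\dots$. In slot $k$, play the action whose clock makes the $k$th ring. The ring times are almost surely distinct.

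The number $N_i(t)$ of rings of clock $i$ up to time $t$ has mean $a_it$, and equals $\lfloor a_it\rfloor$ or $\lceil a_it\rceil$. So the $T$th ring occurs by time $T+n$, and $\mathrm{err}\le\gamma/\upsilon+2n/T$.

*Fluctuations in one window.* Fix a queue $j$ and put $g_i=(\mathbf b-\mathbf A\hat{\mathbf x}_i)^{(j)}$. Then $\sum_ia_ig_i\le-\gamma$ and $\sum_ig_i^2\le16m$. Let

$$Y(t)=\sum_ig_i\big(N_i(t)-a_it\big),\qquad M_l=\sup_{lm\le t<(l+1)m}|Y(t)| .$$

On window $l$, the function $R_i(t)=N_i(t)-\lfloor a_ilm\rfloor$ is nondecreasing with values in $\{0,1,2\}$. Symmetrisation with independent uniform signs $\varepsilon_i$ gives, for $\theta>0$,

$$\mathbb E e^{\theta M_l}\le\mathbb E\exp\Big(2\theta\sup_t\Big|\sum_i\varepsilon_ig_iR_i(t)\Big|\Big).$$

Split $R_i$ into the indicators of $R_i\ge1$ and $R_i\ge2$. Given the $\omega_i$, each of the two resulting sums runs through partial sums of the $\varepsilon_ig_i$ in a fixed order. If $Z$ is the largest absolute partial sum, Lévy's maximal inequality gives

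$$\mathbb Ee^{4\theta Z}\le2\,\mathbb Ee^{4\theta|\sum_i\varepsilon_ig_i|}\le4e^{128\theta^2m}.$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta M_l}\le4e^{128\theta^2m}$.

*The queue.* After a ring at time $t$ in window $l$, Lindley's formula bounds the queue by

$$\sup_{0\le t'\le t}\big(Y(t)-Y(t')-\gamma(t-t')\big)\le2G_l,\qquad G_l:=\max_{0\le i\le l}\big(M_{l-i}-\gamma m[i-1]^+\big).$$

Take $\theta=\rho/\sqrt m$, so that $\theta\gamma m=e^{-\rho^2}$. Bounding the maximum by a sum,

$$\mathbb Ee^{\theta G_l}\le4e^{128\rho^2}\big(2+e^{\rho^2}\big)\le8e^{129\rho^2}.$$

Jensen's inequality gives $\mathbb EG_l\le132\rho\sqrt m$.

Each window contains at most $4m$ rings. For $T\ge5m$, the first $T$ rings lie in the first $\lfloor 2T/m\rfloor$ windows. Hence $\mathbb E\bar Q\le16\cdot132\rho\sqrt m=D$. Fix values of the $\omega_i$, with distinct ring times, for which $\bar Q\le D$. ∎

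### B. Proof of Lemma 5

Choose the heights independently, with $e^{-w(\mathbf u)}$ exponential of mean 1. Thus $\Pr(w(\mathbf u)\le t)=\exp(-e^{-t})$. Let $V$ be the total volume of the good cells.

Distinct cells have disjoint interiors. Indeed, at a point $\mathbf p$ interior to both $S$ and $S'$, averaging over $S'$ would give $\ell_S(\mathbf p)>\ell_{S'}(\mathbf p)$, and averaging over $S$ would give the reverse. Hence $V\le1$.

Fix an affinely independent set $S$ of $d+1$ vertices. Let $\delta_S$ be the absolute determinant of the matrix with rows $(1,\mathbf u)$, $\mathbf u\in S$, so that $S$ has volume $\delta_S/d!$. For $\ell(\mathbf u)=y_0+\mathbf y^\top\mathbf u$, put

$$\Lambda=\sum_{\mathbf u\in\{0,1\}^d}e^{-\ell(\mathbf u)}=e^{-y_0}\prod_{i=1}^d\big(1+e^{-y^{(i)}}\big).$$

The map from $(y_0,\mathbf y)$ to the values of $\ell$ on $S$ has Jacobian $\delta_S$. So the event that $S$ is a cell with $\ell_S=\ell$ has density

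$$\delta_S\,e^{-\Lambda}\prod_{\mathbf u\in S}e^{-\ell(\mathbf u)}\tag{7}$$

with respect to $dy_0\,d\mathbf y$.

Condition on this event. For $\mathbf u\notin S$, the variable $e^{-w(\mathbf u)}$ equals $a:=e^{-\ell(\mathbf u)}$ plus an exponential variable of mean 1. Therefore

$$\mathbb Ee^{-2r_S(\mathbf u)}\le\int_0^\infty\frac{a^2}{(a+x)^2}\,dx=a .$$

The sum in (4) thus has conditional mean at most $d+1+\Lambda$. By Markov's inequality, the second condition in (4) holds with conditional probability at least $1-\frac{d+1+\Lambda}{4(d+1)}$.

The weights $e^{-\ell(\mathbf u)}/\Lambda$ form a product of Bernoulli laws with means $\pi_i=1/(1+e^{y^{(i)}})$. By the Cauchy–Binet formula,

$$\sum_S\delta_S^2\prod_{\mathbf u\in S}e^{-\ell(\mathbf u)}=\det\sum_{\mathbf u}e^{-\ell(\mathbf u)}\begin{pmatrix}1\\ \mathbf u\end{pmatrix}\begin{pmatrix}1\\ \mathbf u\end{pmatrix}^{\!\top}=\Lambda^{d+1}\prod_{i=1}^d\pi_i(1-\pi_i).$$

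Multiply (7) by $\delta_S/d!$ and sum over $S$. Change variable from $y_0$ to $\Lambda$, using $|dy_0|=d\Lambda/\Lambda$. This gives

$$\mathbb EV\ge\int_0^\infty\frac{\Lambda^de^{-\Lambda}}{d!}\Big(1-\frac{d+1+\Lambda}{4(d+1)}\Big)d\Lambda\ \int_{[-1,1]^d}\prod_i\pi_i(1-\pi_i)\,d\mathbf y=\frac12\Big(\frac{e-1}{e+1}\Big)^d .$$

Some height lies outside $[-2d,2d]$ with probability at most $2^{d+1}e^{-2d}$. Since $V\le1$, there are heights in $[-2d,2d]$ with $V\ge\frac12(0.46)^d-2(0.28)^d\ge e^{-d}$. ∎

### C. Proof of Lemma 6

*Step 1: Two counts.* Let $S$ be a good cell. Call a multiset of cube vertices *$S$-cheap* if it has at most $d+1$ elements and their values of $r_S$ sum to at most $2(d+1)$.

Give each multiset the weight $\prod\frac12e^{-2r_S(\mathbf u)}$, the product running over its elements. By (4) and the inequality $(1-x/2)^{-1}\le e^x$ on $[0,1]$, the total weight of all multisets is

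$$\prod_{\mathbf u\in\{0,1\}^d}\Big(1-\tfrac12e^{-2r_S(\mathbf u)}\Big)^{-1}\le e^{4(d+1)} .$$

A cheap multiset has weight at least $(2e^4)^{-(d+1)}$. Hence

$$\#\{S\text{-cheap multisets}\}\le(2e^8)^{d+1}\le e^{9d}.\tag{8}$$

Next, write $S=\{\mathbf v_0,\dots,\mathbf v_d\}$. The simplex $d\operatorname{conv}S$ contains the half-open parallelepiped $d\mathbf v_0+\sum_{i=1}^d[0,1)(\mathbf v_i-\mathbf v_0)$. This is a fundamental domain of a sublattice of $\Gamma$ and has volume $d!\operatorname{vol}(S)$. Hence

$$\#\{\text{moves using }S\}\ge(d+1)^d\,d!\operatorname{vol}(S).\tag{9}$$

*Step 2: Extreme plays.* The game is finite and has perfect information. By backward induction, it suffices to show that every deterministic scheduler strategy admits a play satisfying (6). Fix such a strategy. Put $\phi_j=s_j+\frac1d\sum_{i\le j}\|\boldsymbol\xi_i\|_1$, and for each good cell define

$$h_j(S):=\max\big(\phi_j-\mathbf y_S^\top\boldsymbol\xi_j\big),$$

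where the maximum is over all plays of $j$ phases against this strategy. Then $h_0=0$. Extending a maximising play by a move using $S$ and applying (5) shows that $h_{j+1}(S)\ge h_j(S)$.

We claim that, for each $j<d$, the volume-weighted average of $h_{j+1}(S)-h_j(S)$ over good cells is at least $\tau/2$. Summing over $j$ then gives a good cell with $h_d(S)\ge d\tau/2$. This implies (6), because $\|\mathbf y_S\|_\infty\le1$.

Suppose the claim fails for some $j$. Call a good cell *slow* if $h_{j+1}(S)-h_j(S)\le\tau$. By Markov's inequality and Lemma 5, the slow cells have total volume at least $e^{-d}/2$.

For each slow $S$, fix a play attaining $h_j(S)$, and let $\boldsymbol\xi^S$ be its position error. Extend it by any move $(S,\mathbf p)$. Let the reply be $\mathbf u_1,\dots,\mathbf u_d$ and the new state be $(\boldsymbol\xi,\phi)$. By (5),

$$\phi-\mathbf y_S^\top\boldsymbol\xi=h_j(S)+\sum_ir_S(\mathbf u_i)+\frac1d\|\boldsymbol\xi\|_1 .$$

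The left side is at most $h_{j+1}(S)\le h_j(S)+\tau$. Therefore

$$\sum_ir_S(\mathbf u_i)\le\tau,\qquad\|\boldsymbol\xi\|_1\le\tau d,\qquad\phi-\mathbf y_S^\top\boldsymbol\xi\ge h_{j+1}(S)-\tau.\tag{10}$$

Let $\mathbf c_S\in\Gamma$ be the centroid of $S$. On the moves that use slow cells, define

$$\Psi(S,\mathbf p):=\boldsymbol\xi+\tau\mathbf c_S=\boldsymbol\xi^S+d\mathbf p-\sum_i\mathbf u_i+\tau\mathbf c_S .\tag{11}$$

Its values lie in $\Gamma$ and have $\ell_1$ norm at most $2\tau d$.

*Step 3: Each value of $\Psi$ has at most $e^{18d}$ preimages.* Suppose $\Psi(S,\mathbf p)=\Psi(S',\mathbf p')$, with new states $(\boldsymbol\xi,\phi)$ and $(\boldsymbol\xi',\phi')$. Both states are reached by plays of $j+1$ phases. The last inequality in (10) therefore gives

$$\phi-\mathbf y_S^\top\boldsymbol\xi\ge\phi'-\mathbf y_S^\top\boldsymbol\xi'-\tau,\qquad\phi'-\mathbf y_{S'}^\top\boldsymbol\xi'\ge\phi-\mathbf y_{S'}^\top\boldsymbol\xi-\tau .$$

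Add these and substitute $\boldsymbol\xi-\boldsymbol\xi'=\tau(\mathbf c_{S'}-\mathbf c_S)$ to obtain

$$\begin{aligned}2&\ge(\mathbf y_S-\mathbf y_{S'})^\top(\mathbf c_{S'}-\mathbf c_S)\\&=(\ell_S-\ell_{S'})(\mathbf c_{S'})+(\ell_{S'}-\ell_S)(\mathbf c_S)\\&=\frac1{d+1}\Big(\sum_{\mathbf u\in S'}r_S(\mathbf u)+\sum_{\mathbf u\in S}r_{S'}(\mathbf u)\Big).\end{aligned}$$

So $S'$ is $S$-cheap. Once one preimage $(S,\mathbf p)$ is fixed, (8) leaves at most $e^{9d}$ choices of $S'$. By (10), the reply to $(S',\mathbf p')$ is $S'$-cheap, which leaves at most $e^{9d}$ choices of its multiset. By (11), the value of $\Psi$, the cell $S'$ and this multiset determine $\mathbf p'$.

*Step 4: Comparing the counts.* Centre a cube of side $1/(d+1)$ at each value of $\Psi$. These cubes have disjoint interiors and lie in the $\ell_1$ ball of radius $2\tau d+\frac12$, whose volume is at most $(5\tau d)^d/d!$. Combining this with (9) and Step 3,

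$$\tfrac12e^{-d}(d+1)^d\,d!\ \le\ e^{18d}(d+1)^d\,\frac{(5\tau d)^d}{d!}.$$

Since $d!\ge(d/e)^d$, it follows that $d/\tau\le10e^{21}<10^{11}=\kappa$. This contradicts $d=\kappa\tau$ and proves the claim. ∎

## References

[1] V. Valls and D. J. Leith, "Dual subgradient methods using approximate multipliers," in *Allerton Conference on Communication, Control, and Computing*, 2015.

[2] V. Valls and D. J. Leith, "Max-weight revisited: Sequences of non-convex optimisations solving convex optimisations," *IEEE/ACM Transactions on Networking*, 2016, arXiv:1406.0899.

[3] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM Journal on Optimization*, vol. 19, no. 4, pp. 1757–1780, 2009.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Transactions on Information Theory*, 2002.

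[6] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Transactions on Automatic Control*, 2011.

[7] H. Liang, C. Tang, and Y. Xu, "Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds," arXiv:2606.18218, 2026.

[8] M. Rosenblum, C. Caramanis, M. X. Goemans, and V. Tarokh, "Approximating fluid schedules in crossbar packet-switches and Banyan networks," *IEEE/ACM Transactions on Networking*, 2006.

[9] D. Shah, N. S. Walton, and Y. Zhong, "Optimal queue-size scaling in switched networks," *Annals of Applied Probability*, vol. 24, no. 6, pp. 2207–2245, 2014.

[10] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM Journal on Computing*, 2015.

[11] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," arXiv:1512.08602, 2015.

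[12] D. Coppersmith, T. J. Nowicki, G. A. Paleologo, C. Tresser, and C. W. Wu, "The optimality of the on-line greedy algorithm in carpool and chairman assignment problems," IBM Research Report RC23721, 2005.

[13] J. Spencer, "Balancing games," *Journal of Combinatorial Theory, Series B*, 1977.

[14] I. Bárány, "On a class of balancing games," *Journal of Combinatorial Theory, Series A*, 1979.

[15] W. Kuszmaul and S. Narayanan, "Optimal time-backlog tradeoffs for the variable-processor cup game," in *ICALP*, 2022.

[16] N. Wengiel, "Online discrepancy of sparse random vectors over long horizons," arXiv:2610.34410, 2026.

[17] A. Rényi and R. Sulanke, "Über die konvexe Hülle von $n$ zufällig gewählten Punkten," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 1963.
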